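# Gradient Coding: Tolerating Stragglers by Counting Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Tandon, Lei, Dimakis and Karampatziakis: with probability 1, their randomized cyclic gradient code tolerates any $s$ stragglers among $n$ workers. We show that a decoding failure would let us describe the $s(n-1)$ Gaussian variables behind the code by only $s(n-1)-1$ real numbers. The proof constructs no auxiliary code and needs no matching theorem or non-vanishing determinant. The same count handles other data placements.

## 1 Introduction

We give a counting proof that the cyclic repetition scheme of Tandon et al. [8] is robust to stragglers. The whole argument is already visible with $n=6$ workers and $s=2$ stragglers.

In this case the scheme draws a $2\times 6$ matrix $H$ with $H\mathbf 1=0$, using ten independent Gaussians. Worker $W_i$ holds data partitions $i,i+1,i+2$ (mod 6). It combines their gradients using the null vector $b_i$ of $H$ supported on those three positions. The master can recover the full gradient when the surviving vectors $b_i$ span the all-ones vector $\mathbf 1$.

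Suppose $W_3$ and $W_6$ straggle and decoding fails. The null space of $H$ has dimension four and contains $\mathbf 1$, so $b_1,b_2,b_4,b_5$ must be dependent. Say that no three of them are dependent. Rescaled to sum to zero, they become the rows of

$$
Z=\begin{pmatrix}
1&t_1&t_2&0&0&0\\
0&-t_1&-t_2&t_3&0&0\\
0&0&0&-t_3&t_4&t_5\\
-1&0&0&0&-t_4&-t_5
\end{pmatrix}.
$$

Three of these rows, together with $\mathbf 1$, give four independent linear relations among the six columns of $H$. So all of $H$ can be computed from $t_1,\dots,t_5$ and two of its columns. We have described **ten** independent Gaussians by **nine** numbers, which is an event of probability 0.

In this paper we show that the same count saves at least one number for every $n$, every $s$ and every set of stragglers. This proves [8, Theorem 3] in full, for the same algorithm and the same distribution. Complete proofs are in the appendix.

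### 1.1 What the Count Replaces

The proof in [8] views a minor of the encoding matrix as a rational function of $H$. The difficulty is to find one matrix $H'$, a *witness*, at which this function is defined and non-zero. To obtain it, the proof:

- draws an auxiliary sparse matrix;
- controls its minors with a perfect matching lemma;
- rescales its columns;
- draws $H'$ from its annihilator and controls the minors of $H'$;
- checks that the algorithm, run on $H'$, returns the auxiliary matrix.

The shortest alternative we can assemble from later work takes its witness from the cyclic MDS code of Raviv et al. [6]. That route keeps the rational function step. It must also build a code from roots of unity, prove the rank properties of that code, and identify it with an output of the algorithm.

Our proof has no witness. Beyond solving linear equations, it uses one fact: a rational map from fewer than $N$ variables into $\mathbb R^N$ has an image of measure zero. This stands in for the fact, needed by both routes above, that a non-zero polynomial vanishes only on a set of measure zero. The rest is a count of the non-zero entries and columns of one matrix.

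### 1.2 Related Work

Several other constructions attain the optimal replication factor $s+1$. They use cyclic MDS codes (Raviv et al. [6]), Reed–Solomon codes (Halbawi et al. [3]), polynomial evaluation (Ye and Abbe [11]), a random $(s+1)\times n$ matrix acting on the workers (Wang et al. [10]), and nested cyclic codes (Mathew and Krishnan [4]). Some of these give very short proofs that an optimal gradient code exists. However, they analyze different encoding matrices, and do not by themselves show that the algorithm of [8] succeeds.

Wan et al. [9] analyze a related random scheme with cyclic placement, using the Schwartz–Zippel lemma and a specially built witness. Sasi et al. [7] isolate the support condition that drives the proof in [8], and reuse that proof for other placements.

The underlying linear algebra is older than gradient coding. For a fully generic matrix, independence of minimal-support null vectors is governed by a Hall-type condition on their supports. Forms of this result are due to Crapo (see Athanasiadis [1]), to Brualdi, Friedland and Pothen [2], and to Pimentel-Alarcón, Boston and Nowak [5].

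Of these, [5] is the nearest to our argument, since it also starts from a minimal dependent set. It then derives a polynomial equation through a block decomposition. We instead count the parameters of the dependence, which also absorbs the constraint $H\mathbf 1=0$. Counting parameters is itself a classical method in algebraic geometry, and our contribution is the particular count. We use none of the results above in our proofs.

## 2 Preliminaries

A data set is split into $n$ partitions, with partial gradients $g_1,\dots,g_n$. Each of $n$ workers sends the master one linear combination of the partial gradients it holds. The master must compute $g_1+\dots+g_n$ from any $n-s$ of these messages, where $s<n$.

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and read indices modulo $n$. The set of non-zero positions of a vector $x$ is $\operatorname{supp}(x)$. For a matrix $M$, the submatrices formed by the rows in $Q$ and by the columns in $Q$ are $M_{Q,:}$ and $M_{:,Q}$.

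A collection of vectors or matrices is **described by $d$ numbers** if all its entries lie in $\mathbb Q(t_1,\dots,t_d)$ for some real $t_1,\dots,t_d$. In other words, every entry can be computed from these $d$ numbers and rational constants using $+,-,\times,\div$.

### 2.2 The General Setup

We use the framework of [8]. An encoding matrix $B\in\mathbb R^{n\times n}$ has rows $b_1,\dots,b_n$, and worker $W_i$ sends $\sum_j b_i(j)g_j$.

A decoding matrix $A$ has one row $a_I$ for each set $I\subseteq[n]$ of $n-s$ survivors, with $\operatorname{supp}(a_I)\subseteq I$. The scheme $(A,B)$ is *robust to any $s$ stragglers* if $a_IB=\mathbf 1$ for every such $I$. In that case, weighting the received messages by $a_I$ gives $\sum_j g_j$.

Section 3 states the theorem for the cyclic scheme. Section 4 extends it to other placements and is not needed for Section 3.

## 3 Cyclic Repetition Scheme

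Robustness comes down to the following condition from [8].

**Condition 1 (B-Span).** For every $I\subseteq[n]$ with $|I|=n-s$, we have $\mathbf 1\in\operatorname{span}\{b_i : i\in I\}$.

Given such a $B$, the decoder of [8, Algorithm 1] forms $a_I$ by solving $xB_{I,:}=\mathbf 1$ and padding $x$ with zeros.

The cyclic scheme gives worker $W_i$ the partitions in $S_i=\{i,i+1,\dots,i+s\}$. It chooses the coefficients as follows.

> **Algorithm 1** (construction of $B_{cyc}$; Algorithm 2 of [8]).
>
> 1. Fill the first $n-1$ columns of $H\in\mathbb R^{s\times n}$ with independent standard Gaussians.
> 2. Choose the last column so that $H\mathbf 1=0$.
> 3. For each $i\in[n]$, let $b_i$ solve $Hb_i=0$ with $\operatorname{supp}(b_i)\subseteq S_i$ and $b_i(i)=1$.

**Theorem 1** ([8, Theorem 3]). *Let $0\le s<n$. With probability 1, each system in Algorithm 1 has a unique solution $b_i$, this solution has support exactly $S_i$, and $B_{cyc}$ satisfies Condition 1. Hence, with the decoder above, $(A,B_{cyc})$ is robust to any $s$ stragglers.*

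The proof compares two counts. Any $m$ null vectors of $H$ that are independent modulo $\mathbf 1$ need at least $ms$ numbers to describe. On the other hand, a minimal dependence among $m+1$ surviving rows is described by at most

$$
\underbrace{(m+1)(s+1)}_{\text{non-zero entries}}\;-\;\underbrace{(m+1+s)}_{\text{zero column sums}}\;-\;\underbrace{1}_{\text{scale}}\;=\;ms-1
$$

numbers.

## 4 General Placements

We now drop the assumption that the placement is cyclic. Let $S_1,\dots,S_n$ be any subsets of $[n]$ of size $s+1$. Draw $H$ as in Algorithm 1, and let $b_i$ be a non-zero null vector of $H$ supported in $S_i$.

**Theorem 2.** *Let $1\le s<n$. With probability 1, the following holds for every $I\subseteq[n]$. The vectors $b_i$, $i\in I$, are linearly independent if and only if*

$$
\Bigl|\bigcup_{i\in J}S_i\Bigr|\ \ge\ |J|+s\qquad\text{for every non-empty }J\subseteq I. \tag{1}
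$$

*In particular, any $n-s$ workers satisfying (1) can supply the full gradient.*

This is the criterion of [1, 2, 5], here for matrices constrained by $H\mathbf 1=0$. Its sufficiency for decoding is noted in [7]. For the cyclic placement it shows that any $n-s$ rows of $B_{cyc}$ are independent, so the count also recovers the intermediate result of [8, Lemma 3].

## 5 Conclusion

The randomized cyclic scheme works because a decoding failure would compress its random input. The proof uses the Gaussian distribution only through the existence of a joint density, and the cyclic placement only through inequality (1).

Like the original argument, ours is qualitative. It would be interesting to have a quantitative version of the count that bounds the size of the decoding coefficients.

## 6 Appendix - Proofs

### 6.1 Proof of Theorem 1

If $s=0$, then $B_{cyc}$ is the identity matrix and the claim is clear. Let $s\ge1$. We use two lemmas, both proved below. The second is an observation also made in [8].

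**Lemma 1.** *With probability 1, $H$ has the following property. Whenever $\mathbf 1,z_1,\dots,z_m\in\ker H$ are linearly independent, at least $ms$ numbers are needed to describe $z_1,\dots,z_m$.*

**Lemma 2.** *For the cyclic placement, if $1\le|J|\le n-s$, then $\bigl|\bigcup_{i\in J}S_i\bigr|\ge|J|+s$.*

Fix any $H$ with the property in Lemma 1. The rest of the argument is deterministic.

**The algorithm is well defined.** Suppose a non-zero null vector has at most $s$ non-zero entries. It is not a multiple of $\mathbf 1$, since $s<n$. After scaling one entry to 1, it is described by $s-1$ numbers, contrary to Lemma 1 with $m=1$. So any $s$ columns of $H$ are independent. It follows that each $b_i$ exists, is unique and has support $S_i$, and that $\dim\ker H=n-s$.

**The span condition holds.** Suppose $|I|=n-s$ and $\mathbf 1\notin\operatorname{span}\{b_i:i\in I\}$. These $n-s$ vectors lie in $\ker H$ and do not span it, so they are dependent. Choose a minimal dependent set $J\subseteq I$, and write $|J|=m+1$. There are non-zero multiples $z_i$ of $b_i$ with

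$$
\sum_{i\in J}z_i=0. \tag{2}
$$

By minimality, any $m$ of the $z_i$ are independent. They remain independent when $\mathbf 1$ is added, since $\mathbf 1$ is outside their span.

Let $Z$ be the matrix with rows $z_i$, $i\in J$. It has $(m+1)(s+1)$ non-zero entries. By Lemma 2, it has at least $m+1+s$ non-zero columns. Cross out one non-zero entry in each such column. By (2), that entry can be recovered as minus the sum of the others in its column. The number of non-zero entries left is at most

$$
(m+1)(s+1)-(m+1+s)=ms.
$$

At least one is left, because $Z\neq0$. Rescale all of $Z$ to make that entry equal to 1. Now $Z$ is described by $ms-1$ numbers, and so are any $m$ of its rows. This contradicts Lemma 1.

Hence Condition 1 holds. Each system $xB_{I,:}=\mathbf 1$ therefore has a solution, and padding it with zeros gives $a_IB_{cyc}=\mathbf 1$ with $\operatorname{supp}(a_I)\subseteq I$. ∎

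#### 6.1.1 Proof of Lemma 1

Let $N=s(n-1)$. If $H$ is described by $d<N$ numbers, then the vector of its $N$ Gaussian entries lies in the image of a rational map in $d$ variables with rational coefficients. There are countably many such maps.

Each has an image of measure zero in $\mathbb R^N$, by the following standard argument. The domain is a countable union of closed cubes, and the map is Lipschitz on each. Cutting a cube into $k^d$ equal pieces covers its image by balls of total volume $O(k^{d-N})$, which tends to 0 as $k\to\infty$.

So, with probability 1, describing $H$ takes at least $N$ numbers. Fix such an $H$, and let $z_1,\dots,z_m$ as in the lemma be described by $d$ numbers. The matrix $M$ with columns $\mathbf 1,z_1,\dots,z_m$ has an invertible submatrix $M_{Q,:}$ with $|Q|=m+1$. Put $R=[n]\setminus Q$. From $HM=0$ we get

$$
H_{:,Q}=-H_{:,R}\,M_{R,:}\,(M_{Q,:})^{-1}.
$$

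Thus $H$ is described by the $d$ numbers together with the $s(n-m-1)$ entries of $H_{:,R}$. This gives $d+s(n-m-1)\ge s(n-1)$, that is, $d\ge ms$. ∎

#### 6.1.2 Proof of Lemma 2

If some $j\in J$ has none of $j+1,\dots,j+s$ in $J$, then the union contains $J$ and these $s$ further indices. Otherwise each $S_j$ with $j\in J$ reaches the next element of $J$ around the cycle. The union is then all of $[n]$, and $n\ge|J|+s$. ∎

### 6.2 Proof of Theorem 2

Fix $H$ with the property in Lemma 1. As in Section 6.1, any $s$ columns of $H$ are independent, so $\operatorname{supp}(b_i)=S_i$. For non-empty $J$, put $U_J=\bigcup_{i\in J}S_i$.

**Necessity.** The null vectors supported in $U_J$ form a space of dimension $|U_J|-s$. If the $b_i$, $i\in J$, are independent, then $|J|\le|U_J|-s$.

**Sufficiency.** Assume (1), and suppose $J\subseteq I$ is a minimal dependent set. Write $|J|=m+1$, where $m\ge1$ since no $b_i$ is zero. Form $z_i$ and $Z$ as in (2). If $\mathbf 1$ is outside the span of the $z_i$, the count in Section 6.1 gives a contradiction, with (1) in place of Lemma 2.

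Otherwise, write $\mathbf 1=\sum_{i\in J}c_iz_i$. Subtracting a multiple of (2), we may take one $c_i$ to be 0. In each column $u\in U_J$, the non-zero entries of $Z$ satisfy

$$
\sum_{i\in J:\,u\in S_i}z_i(u)=0,\qquad \sum_{i\in J:\,u\in S_i}c_iz_i(u)=1.
$$

The $c_i$ that occur here cannot all be equal. So these equations determine two non-zero entries of the column from its other entries and the $c_i$. Hence the number of parameters needed to describe $Z$ is at most

$$
m+(m+1)(s+1)-2(m+1+s)=(m-1)s-1.
$$

However, the row space of $Z$ has dimension $m$ and contains $\mathbf 1$. It therefore has a basis consisting of $\mathbf 1$ and $m-1$ of the $z_i$. By Lemma 1, those $m-1$ vectors need at least $(m-1)s$ numbers, a contradiction.

Finally, if $|I|=n-s$ and (1) holds, then the $b_i$, $i\in I$, form a basis of $\ker H$, which contains $\mathbf 1$. ∎
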